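# Exact Recall Dynamics of Kernel Memory Networks: Solving the Fully Connected Maximum-Margin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fully connected network of $N$ neurons, each trained as a support vector machine on $\alpha N$ random patterns, and ask how it evolves from a corrupted pattern. With a linear kernel this is Gardner's optimal network, whose first update was computed in 1988. Later updates are harder, because the weights have no closed form and the state becomes correlated with them. We determine the exact large-$N$ law of the trajectory for any fixed number of updates. The result covers the linear kernel at every load below capacity, and a class of non-linear kernels at every load. Our only modification of the model is a cap on the singular values of the trained matrix, which we prove removes a vanishing fraction of its norm. The solution gives the symmetry of the optimal weights in closed form. It also shows that, with a non-linear kernel, storing more patterns can improve recall.

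## 1 Introduction

An attractor network is useful if it recovers a stored pattern from a corrupted cue. Since Gardner's work [1], the standard way to pursue this goal has been to maximize the classification margin of each neuron. Iatropoulos, Brea and Gerstner [2] built a general framework on this principle. Their kernel memory networks are networks of support vector machines (SVMs), and contain the classical and modern Hopfield networks as suboptimal cases.

The margin, however, describes the network only at the stored patterns. Recall depends on a whole trajectory, along which the same weights are used repeatedly. These weights solve $N$ optimization problems that share their data: the labels of one neuron are inputs to all the others. In this work, we treat training and recall as a single computation on the pattern matrix, and find its limit exactly.

### 1.1 Our contribution

- We prove that recall in the recurrent SVM network converges to an explicit single-neuron process, for any fixed number of synchronous updates (Property 2).
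- We characterize the trained weights, including the correlation between reciprocal synapses. For the linear kernel, it tends to $2/\pi$ at capacity (Property 1).
- We show that recall with a non-linear kernel is non-monotonic in the load. At high load, any positive initial overlap gives nearly perfect recall (Property 3).

### 1.2 Related work

The closest results are those of Kepler and Abbott [3] and Krauth, Nadal and Mézard [4], who computed the first update from the distribution of margins. The latter also studied later updates in a one-pattern model with prescribed margin and symmetry. In extremely diluted networks, the first-update formula can simply be iterated [5]. For fully connected networks, dynamical theories exist when the weights have a closed form, as with the Hebbian and pseudoinverse rules [6, 7, 8]. Basins of fully connected networks trained for large margins, and of trained kernel networks, have been studied by simulation [9, 10, 11]. We know of no exact theory beyond the first update for the fully connected maximum-margin network, rigorous or otherwise.

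Our proof uses graph matrices [12] and the Hermite structure of graph statistics [13], in the spirit of the diagram calculus of Jones and Pesenti [14] for vector iterations. Here the iterates are full matrices. The idea that an entrywise non-linearity acts on a random matrix like a linear term plus fresh noise comes from work on spectra [15, 16, 17]. Our fixed-point construction is modeled on Bolthausen's iteration [18].

## 2 Background

**The network.** The patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^M$ are the columns of a uniformly random matrix $\mathbf X\in\{\pm1\}^{N\times M}$, with $M/N\to\alpha>0$. We use kernels
$$k(x)=x+\tilde k(x),\qquad \tilde k(x)=\sum_{j=3,5,\dots}c_jx^j,\qquad c_j\ge0,\qquad \sum_j jc_j<\infty,$$
and put $\lambda=\tilde k(1)$. Examples are $x$, $x+x^3$ and $\sinh x$. We take the network of [2] without self-connections, with zero thresholds and synchronous updates:
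$$s_i^{(t+1)}=\operatorname{sgn}H_i(\mathbf s^{(t)}),\qquad H_i(\mathbf s)=\sum_{\mu}B_{i\mu}\,k\Big(\frac1N\sum_{j\ne i}X_{j\mu}s_j\Big).\tag{1}$$
Each $H_i$ is the function of minimum kernel norm that satisfies $X_{i\mu}H_i(\boldsymbol\xi^\mu)\ge\kappa$ for all $\mu$. The constant $\kappa>0$ only sets a scale, and is chosen below. The linear part of the field is $\mathbf W\mathbf s/\sqrt N$, where
$$\mathbf W=\operatorname{off}(\mathbf B\mathbf X^\top)/\sqrt N$$
and $\operatorname{off}$ sets the diagonal to zero.

For the linear kernel ($\lambda=0$) we assume $\alpha<2$ and use Gardner's normalization. Row $i$ of $\mathbf W$ has length $\sqrt N$, has $W_{ii}=0$, and maximizes $\min_\mu X_{i\mu}H_i(\boldsymbol\xi^\mu)$. On separable data this is a positive multiple of the SVM solution.

**Order parameters.** Let $g$ be a standard Gaussian with distribution function $\Phi$. Fix $\kappa>0$ and $\theta\in(0,1]$ such that
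$$\alpha\theta^2\,\mathbb E(\kappa-g)_+^2=1,\qquad \lambda\theta=(1-\theta)(1-\alpha\chi),\qquad \chi:=\theta\Phi(\kappa)<1/\alpha.\tag{2}$$
A solution exists (Appendix C.1). For the linear kernel, $\theta=1$ and $\kappa$ is Gardner's margin. Define
$$f(g)=\theta(\kappa-g)_+,\qquad a=\mathbb Ef(g),\qquad \sigma^2=1/\alpha-a^2-\chi^2.\tag{3}$$
Here $\sigma$ is the $L^2$ distance from $f$ to the affine functions, so $\sigma>0$.

**Bounded versions.** The *trained matrix* is $\mathbf W$ if $\lambda=0$ and $\mathbf B$ if $\lambda>0$. A *bounded version* of it is a matrix within Frobenius distance $o(N)$ whose operator norm is at most $L\sqrt N$, for some constant $L$. For $\lambda=0$ we also require a zero diagonal. The trained matrix itself has Frobenius norm of order $N$.

Throughout, limits of random quantities are in probability, and bounds hold with probability tending to one.

## 3 Kernel memory networks after training

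**Property 1 (Weights of the recurrent SVM network).**

1. *There is a constant $L(\alpha,k)$ such that capping the singular values of the trained matrix at $L\sqrt N$, and then zeroing the diagonal if $\lambda=0$, gives a bounded version.*
2. *In every bounded version, the empirical law of the margins $X_{i\mu}H_i(\boldsymbol\xi^\mu)$ converges to that of $\max(\kappa,g)$.*
3. *The weights satisfy*
$$\frac1{N^2}\sum_{ij}W_{ij}^2\to1,\qquad \frac1{N^2}\sum_{ij}W_{ij}W_{ji}\to\eta:=\frac{\alpha a^2}{1-\alpha\chi^2}.\tag{4}$$

*Remark.* The proof is in Appendix C. For $\lambda>0$ it gives, up to $o(N)$ in Frobenius norm,
$$\mathbf B=\Big(\frac{a}{1-\alpha\chi}\mathbf X+\sigma\mathbf Z\Big)\Big((1-\chi)(1-\alpha\chi)\mathbf I+\frac\chi N\mathbf X^\top\mathbf X\Big)^{-1}.\tag{5}$$
For $\lambda=0$, the same expression reproduces $\mathbf W$. The matrix $\mathbf Z$ depends on the patterns, but behaves in matrix products like independent noise. In this sense, maximizing the margin amounts to ridge regression on noisy copies of the patterns.

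## 4 Kernel memory networks during recall

### 4.1 Recall as a single-neuron process

Fix $m_0\in(-1,1)$. Form $\mathbf S^{(0)}$ by flipping each entry of $\mathbf X$ independently with probability $(1-m_0)/2$. Run Eq. 1 from every column, and collect the states and fields in the matrices $\mathbf S^{(t)}$ and $\mathbf H^{(t)}$.

The limiting process is indexed by $t=-1,0,1,\dots$, where $t=-1$ represents the clean pattern. Let $s_{-1}=1$, and let $s_0=\pm1$ have mean $m_0$. Let $(x_t)$ and $(z_t)$ be centered Gaussian processes, independent of each other and of $s_0$. Put $g=ax_{-1}+\sigma z_{-1}$ and $m_t=\mathbb Es_t$. The equations are
$$v_t\in\operatorname{span}\{y_u:u<t\},\qquad \mathbb E[(s_t-\alpha\chi v_t)x_u]=\alpha\,\mathbb E[v_ty_u]\quad(u<t),\tag{6}$$
$$y_t=s_t+(1-\alpha\chi)v_t-\chi x_t,\tag{7}$$
$$\mathbb E[x_tx_u]=\mathbb E[z_tz_u]=\alpha\,\mathbb E[y_ty_u]\quad(u\le t),\tag{8}$$
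and, for $t\ge0$,
$$h_t=\Big(m_t-\alpha\chi\,\mathbb Ev_t+\frac{\tilde k(m_t)}{1-\alpha\chi}\Big)f(g)+\alpha a\,v_t+ax_t+\sigma z_t,\qquad s_{t+1}=\operatorname{sgn}h_t.\tag{9}$$

**Property 2 (Exact recall dynamics).** *Eqs. 6–9 determine a unique law. Run the network with any bounded version of the trained matrix. For every fixed $T$, the empirical law over $(i,\mu)$ of*
$$\big(X_{i\mu}S^{(t)}_{i\mu},\;X_{i\mu}H^{(t)}_{i\mu}\big)_{0\le t\le T}$$
*converges weakly to the law of $(s_t,h_t)_{0\le t\le T}$. Moreover, all but a vanishing fraction of the cues follow the same overlap curve:*
$$\frac1M\sum_\mu\Big(\frac1N\sum_iX_{i\mu}S^{(t)}_{i\mu}-m_t\Big)^2\to0.$$

*Remark.* The proof is in Appendix D. The equations are solved forward in time, and each step needs only linear systems and finite-dimensional Gaussian integrals. The first term of Eq. 9 is proportional to the Lagrange coefficient of the cued pattern. The second is the echo of the neuron's own past. The last two are cross-talk, with $z_t$ coming from the matrix $\mathbf Z$ in Eq. 5.

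**The first update.** We have $v_{-1}=v_0=0$. The variables $g$ and $g_0=ax_0+\sigma z_0$ are standard Gaussians with correlation $m_0$. Therefore
$$m_1=2\,\mathbb E\,\Phi\left(\frac{m_0g+\big(m_0+\frac{\tilde k(m_0)}{1-\alpha\chi}\big)f(g)}{\sqrt{1-m_0^2}}\right)-1.\tag{10}$$
For the linear kernel, the numerator is $m_0\max(\kappa,g)$, and we recover the formula of [3, 4].

**The second update.** Let $Rg_0+R'g$ be the orthogonal projection of $s_1$ on the span of $g_0$ and $g$. Eq. 6 gives
$$\alpha a\,v_1=\eta\,(Rs_0+R')-\eta\chi\,(Rx_0+R'x_{-1}).$$
The neuron thus feels its initial state with a strength set by the symmetry $\eta$. This feedback is absent from the diluted theory.

### 4.2 A non-linear kernel restores recall at high load

**Property 3 (Recall is non-monotonic in the load).** *Let $\lambda>0$ and $0<m_0<1$. Then $m_1<1$ at every load, and $m_1\to1$ as $\alpha\to0$. There is also a constant $C(k,m_0)$ such that*
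$$m_t\ge1-C/\alpha\qquad\text{for all }t\ge1.$$

*Remark.* The proof is in Appendix E. At high load, the linear part of the field stays of order one, while the signal carried by $\tilde k$ grows at least like $\sqrt\alpha$. The effect is a counterpart, for memory, of double descent in regression [19].

## 5 Discussion

**Biological interpretation.** Each neuron is trained separately, yet reciprocal synapses become strongly correlated. For the linear kernel, Eq. 4 gives $\eta\to1$ as $\alpha\to0$ and $\eta\to2/\pi$ as $\alpha\to2$. Reciprocity in optimal networks has been studied before [20, 21]. Eqs. 6–9 show how it acts on recall.

**Summary.** We have reduced recall in the fully connected maximum-margin network to a single-neuron process. Training enters only through the two numbers $\kappa$ and $\theta$.

**Future work.** Three questions remain open. First, we have not proved that the cap is never active. Property 2 applies to the uncapped network whenever its operator norm is $O(\sqrt N)$, but we cannot exclude a few outlying singular values. Second, our limit is taken at a fixed number of updates, and does not cover times that grow with $N$. Third, loads of order $N^p$ with $p>1$ would need a tensor version of our calculus.

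# Appendices

Training and recall use two operations: entrywise odd functions and matrix products. Appendices A and B construct a Hilbert space in which both have exact limits. Appendices C and D solve training and recall in that space. We use the standard fact that $\|\mathbf X\|_{\rm op}/\sqrt N\to1+\sqrt\alpha$.

## A A diagram calculus for matrix iterations

### A.1 Diagrams

The pairs $\omega_{i\mu}=(X_{i\mu},S^{(0)}_{i\mu})$ are independent copies of a pair $\omega=(\xi,s_0)$. In the appendices, limiting variables are written before multiplication by the pattern bit $\xi$, so that $\mathbb E[\xi s_0]=m_0$. Put $\varepsilon=(\xi s_0-m_0)/\sqrt{1-m_0^2}$. The functions $1,\varepsilon,\xi,\xi\varepsilon$ form an orthonormal basis of the functions of $\omega$. The last two are *odd* under $\omega\to-\omega$.

A *diagram* $G$ is a finite simple bipartite graph whose vertices are typed as neurons or patterns. Each edge $e$ has a label $\ell_e\in\{\varepsilon,\xi,\xi\varepsilon\}$. One or two vertices are *roots*. The other $n(G)$ vertices are *inner*, and none of these is isolated. The value of a two-rooted diagram is
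$$[G]_{rr'}=N^{-n(G)/2}\sum_\varphi\prod_e\ell_e(\omega_{\varphi(e)}).\tag{11}$$
The sum is over injective, type-preserving assignments of indices that send the roots to $r$ and $r'$. In particular, square arrays have zero diagonal. One-rooted values are defined in the same way.

Two terms in Eq. 11 are orthogonal unless their labeled edge sets coincide. Hence, for distinct root indices,
$$\mathbb E\,[G]_{rr'}[G']_{rr'}\to\langle G,G'\rangle:=\alpha^{p(G)}\,\#\{\text{isomorphisms }G\to G'\}.\tag{12}$$
Here $p(G)$ counts inner pattern vertices, and isomorphisms preserve roots, types and labels.

A two-rooted diagram is *odd* if its roots are exactly the vertices that meet an odd number of odd labels. Every connected component contains an even number of such vertices, so the roots of an odd diagram are connected to each other.

An array is *regular* if it is a combination of finitely many fixed diagrams with deterministic coefficients $O(1)$. It is *negligible* if the coefficients are $o(1)$, and its entries then tend to zero in $L^2$. We write $\mathbf U\doteq\mathbf V$ if $\mathbf U-\mathbf V$ is negligible.

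**Multiplying two values.** Split the double sum according to which vertices of the two diagrams receive the same index, and call these vertices *shared*. When an edge occurs twice, expand the product of its labels in the basis. The constant function appears only if the labels agree. It then has coefficient 1, and it deletes the edge. Finally, sum out the inner vertices that have become isolated.

Only shared vertices can become isolated, and the parity of the number of odd labels at a vertex is additive. Let $\gamma=1$ for a neuron and $\gamma=\alpha$ for a pattern. Relative to the normalization in Eq. 11:

- a shared vertex that is inner in both diagrams contributes $N^{-1/2}$ if it survives, and $\gamma+o(1)$ if it becomes isolated;
- a vertex that is inner in one diagram and a root in the other contributes $N^{-1/2}$.

Entrywise products of regular arrays are therefore regular, and are negligible if one factor is. In particular, regular entries have bounded moments of all orders.

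### A.2 Chains and blocks

We define two families of odd diagrams by simultaneous recursion.

- A *chain* of length $n\ge1$ consists of $n$ blocks joined end to end at *junctions*. We write it as $e_1\circ\dots\circ e_n$.
- A *block* has one neuron root and one pattern root. It is an odd diagram formed by joining in parallel at most one edge and any number of chains of length at least 3. A single such chain with no edge is not a block.

The simplest blocks are the edges $\xi$ and $\xi\varepsilon$. A block in a chain is read in whichever direction fits the vertex types.

By induction, a block stays connected when any one vertex is deleted. Indeed, it is an edge or has at least two parallel pieces. Deleting an inner vertex leaves every other vertex attached to a root, and another piece connects the roots. Deleting a root leaves every piece attached to the other root.

It follows that the cut vertices of a chain are its junctions, and that each leaves two components. A chain of length at least 2 also stays connected when both roots are deleted. Since isomorphisms preserve junctions, chains of different lengths are orthogonal, and
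$$\langle e_1\circ\dots\circ e_n,\;e'_1\circ\dots\circ e'_n\rangle=\alpha^{\#\text{pattern junctions}}\prod_j\langle e_j,e'_j\rangle.\tag{13}$$

Fix the types of the two roots. To each chain $C$ of length at least 2, attach a centered Gaussian $g_C$ of variance $\langle C,C\rangle$. These are independent of each other and of $\omega$.

**Property 4 (Entrywise products).** *Let $G$ consist of an edge labeled $\ell$, with $\ell=1$ if there is none, in parallel with $n_C$ copies of each chain $C$ of length at least 2. Up to a negligible array, $[G]_{rr'}$ equals*
$$\ell(\omega)\prod_C\mathrm{He}_{n_C}(g_C)\tag{14}$$
*evaluated at $\omega=\omega_{rr'}$ and $g_C=[C]_{rr'}$. Here $\mathrm{He}$ denotes the monic Hermite polynomials for the variance of $g_C$. For any polynomial $P$ in these variables, the row averages and column averages of its evaluation are $\doteq\mathbb EP$.*

*Proof.* Consider the entrywise product $[C][G]$. In a leading term, every shared inner vertex becomes isolated. All its edges are then matched by edges with equal labels, so its inner neighbors are shared too. The inner vertices of a chain are connected. Hence either no inner vertex is shared, or $C$ is matched isomorphically with one whole chain of $G$. This gives
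$$[C][G]\doteq[G\text{ with }C\text{ added}]+n_C\langle C,C\rangle\,[G\text{ with }C\text{ removed}],$$
which is the Hermite recursion. The edge between the roots factors out exactly. This proves Eq. 14.

Now expand $P$ in the polynomials of Eq. 14. The empty diagram has coefficient $\mathbb EP$. In every other diagram, neither root is isolated. Averaging over a root turns it into an inner vertex and leaves a factor $O(N^{-1/2})$. Averages of negligible arrays remain negligible. ∎

**Property 5 (Matrix products).** *If $\mathbf U$ and $\mathbf V$ are regular and odd, then so is $\mathbf U\mathbf V/\sqrt N$, after removing the diagonal when the outer roots have the same type. It is negligible if one factor is. For chains $p$ and $q$ it is $\doteq[p*q]$, where*
$$(p'\circ e)*(e'\circ q')=p'\circ e\circ e'\circ q'+\gamma\,\langle e,e'\rangle\,p'*q'.\tag{15}$$
*Here $e,e'$ are blocks and $\gamma$ refers to the summed vertex. For empty chains, $p'*\emptyset=p'$, $\emptyset*q'=q'$ and $\emptyset*\emptyset=0$.*

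*Proof.* Expand $N^{-1/2}\sum_c[G]_{rc}[G']_{cr'}$ for distinct $r,r'$. Every resulting diagram is odd. The vertex $c$ contributes 1 if it survives, and $(\gamma+o(1))N^{1/2}$ otherwise. A term therefore has order $N^{(1-n)/2}$, where $n$ counts all shared vertices that are not isolated. A path from $r$ to $r'$ must contain a shared vertex, so $n\ge1$. This proves the first two claims.

Let $G$ and $G'$ be chains, and let $n=1$. Write $v$ for the surviving shared vertex and $I$ for the set of other shared vertices. If $I$ is empty, then $v=c$ and we obtain $G\circ G'$.

Otherwise, every edge at a vertex of $I$ is canceled. So $I$ is a union of components of $G-v$, and it does not contain $r$. By Section A.2, $v$ is either $r$ or a junction, and $I$ is everything beyond $v$. The same holds in $G'$. The term thus identifies a final segment of $G$ isomorphically with an initial segment of $G'$, and concatenates what remains. The segments cannot exhaust both chains, since $r$ and $r'$ are distinct.

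Summing over isomorphisms gives $\gamma$ times the inner product of the two segments. By Eq. 13, these are exactly the terms obtained by iterating Eq. 15. ∎

## B The limit space

Let $\mathcal H$ and $\mathcal W$ be the Hilbert spaces spanned by neuron–pattern chains and neuron–neuron chains, with norm $|\cdot|$ given by Eq. 12. We call finite combinations of chains *finite elements*. Appending a fixed block and contracting against a fixed block are bounded operations, by Eq. 13. For finite $p$, the map $u\mapsto u*p$ is therefore bounded, and extends to the whole space.

Eq. 14 identifies $\mathcal H$ isometrically with the space of all odd square-integrable functions of $(\omega,(g_C)_C)$. Indeed, each odd Hermite basis function corresponds either to a block or to a single longer chain. Thus
$$\mathcal H=\mathcal E\oplus\mathcal G,$$
where $\mathcal E$ is spanned by blocks and $\mathcal G$ by longer chains. The elements of $\mathcal G$ are jointly Gaussian and independent of $\omega$. An element of $\mathcal H$ is both a random variable and a combination of chains. Juxtaposition will always mean multiplication of random variables.

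Let $\|\mathbf U\|$ be the root mean square of the entries of $\mathbf U$. By Property 4, $\|[p]\|\to|p|$ for finite $p$. We write
$$\mathbf U\approx u\quad\text{if}\quad\|\mathbf U-[p]\|\to|u-p|\ \text{ for every finite }p.$$
By the triangle inequality, it suffices that $\|\mathbf U-[p_n]\|$ vanish as $N\to\infty$ and then $n\to\infty$, for some finite $p_n\to u$. The relation is linear and preserves inner products. Every $u$ has a representative, namely $[p_n]$ with $n$ growing slowly enough with $N$.

**Property 6 (Rules for limits).** *Let $\mathbf U\approx u$ and $\mathbf U^j\approx u^j$ in $\mathcal H$, for $j=1,\dots,n$. Let $\mathbf V\approx w$ in $\mathcal W$.*

1. *The empirical law of $(\omega_{i\mu},U^1_{i\mu},\dots,U^n_{i\mu})$ converges to that of $(\omega,u^1,\dots,u^n)$. The row and column averages of $\mathbf X\odot\mathbf U$ converge to $\langle\xi,u\rangle$ in empirical mean square.*
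2. *If $\psi(\omega,\cdot)$ is Lipschitz and $\psi$ is jointly odd, then entrywise $\psi(\omega,\mathbf U^1,\dots,\mathbf U^n)\approx\psi(\omega,u^1,\dots,u^n)$. If $\mathbb P(u=0)=0$, then $\operatorname{sgn}\mathbf U\approx\operatorname{sgn}u$.*
3. *We have $\operatorname{off}(\mathbf U\mathbf X^\top)/\sqrt N\approx u*\xi$ and $\mathbf V\mathbf X/\sqrt N\approx w*\xi$.*
4. *If $\mathbf V$ has zero diagonal and $\|\mathbf V\|_{\rm op}\le L\sqrt N$, then $p\mapsto w*p$ extends to a bounded operator on $\mathcal H$, and $\mathbf V\mathbf U/\sqrt N\approx w*u$.*
5. *If $u\in\mathcal E$, then $\mathbf U$ is within Frobenius distance $o(N)$ of a matrix of operator norm $O(\sqrt N)$.*

*Proof.* (1, 2) Finite elements are polynomials in $\omega$ and finitely many $g_C$. By Property 4, all empirical moments of these variables converge. The limit law is determined by its moments, so empirical averages of continuous functions of polynomial growth converge as well. This and Property 4 prove (1) for finite elements.

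For finite $u^j$, approximate $\psi(\omega,u^1,\dots,u^n)$ in $L^2$ by an odd polynomial in $\omega$ and the same $g_C$. That polynomial is a finite element, and its empirical error converges to its $L^2$ error. This proves the Lipschitz case of (2) for finite elements. Both statements pass to general elements by approximation in mean square. For the sign, use odd Lipschitz approximations and apply (1) near zero.

(3) This holds for finite elements by Property 5. It extends because $\|\mathbf X\|_{\rm op}=O(\sqrt N)$.

(4) Fix a finite $p$, and let $\mathbf P=[p]$. Take finite $w_n\to w$, and put $\boldsymbol\Delta=\mathbf V-[w_n]$. Then
$$N^{-3}\|\boldsymbol\Delta\mathbf P\|_F^2=N^{-3}\langle\boldsymbol\Delta,\mathbf V\mathbf P\mathbf P^\top\rangle_F-N^{-3}\langle\boldsymbol\Delta,[w_n]\mathbf P\mathbf P^\top\rangle_F.$$
The entries of $\mathbf P\mathbf P^\top$ have $L^2$ norm $O(N)$ on the diagonal and $O(\sqrt N)$ elsewhere. So $N^{-3/2}\|\mathbf P\mathbf P^\top\|_F$ is bounded in probability. The first term is at most this quantity times $L\|\boldsymbol\Delta\|$.

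Since $\boldsymbol\Delta$ has zero diagonal, the second term converges to $\langle w-w_n,(w_n*p)*p^\top\rangle$, where $p^\top$ is $p$ reversed. Both terms are thus $O(|w-w_n|)$, with constants independent of $n$.

Hence $\mathbf V\mathbf P/\sqrt N\approx w*p$, which implies $|w*p|\le L|p|$. The general case follows from $\|\mathbf V(\mathbf U-\mathbf P)/\sqrt N\|\le L\|\mathbf U-\mathbf P\|$.

(5) First let $u$ be a finite combination of blocks, and let $\mathbf U=[u]$. By Property 4, the diagonal of $\mathbf U\mathbf U^\top/N$ is $\doteq\alpha|u|^2$, and multiplying rows by it preserves oddness. Together with Property 5, this gives
$$(\mathbf U\mathbf U^\top/N)^j\,\mathbf U\doteq[u_j],\qquad u_0=u,\qquad u_{j+1}=\alpha|u|^2u_j+(u*u)*u_j.$$
Therefore $N^{-1}\operatorname{tr}(\mathbf U\mathbf U^\top/N)^{j+1}\to\alpha\langle u,u_j\rangle$. By Eqs. 13 and 15, this limit depends only on $j$, $\alpha$ and $|u|$. It equals the limit for $|u|\mathbf X$, which is at most $((1+\sqrt\alpha)|u|)^{2j+2}$.

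Since $j$ is arbitrary, the singular values above $(2+\sqrt\alpha)|u|\sqrt N$ have squares summing to $o(N^2)$. For general $u\in\mathcal E$, approximate by finite elements of norm at most $|u|+1$. ∎

## C The trained network

### C.1 Existence of the order parameters

Let $I(\kappa)=\mathbb E(\kappa-g)_+^2$, so that $I(0)=1/2$. Gaussian integration by parts gives $I(\kappa)=\kappa\,\mathbb E(\kappa-g)_+ +\Phi(\kappa)$.

For $\lambda=0$ and $\alpha<2$, take $\theta=1$ and the solution $\kappa>0$ of $\alpha I(\kappa)=1$. Then
$$1-\alpha\chi=\alpha\kappa a>0.\tag{16}$$

For $\lambda>0$, set $\theta=(\alpha I(\kappa))^{-1/2}$. Both $\theta$ and $\alpha\chi$ tend to zero as $\kappa\to\infty$, and their product is 1 at $\kappa=0$. Let $\kappa_0\ge0$ be the largest point at which their maximum equals 1. The function $(1-\theta)(1-\alpha\chi)-\lambda\theta$ is negative at $\kappa_0$ and tends to 1. It therefore vanishes at some $\kappa>\kappa_0$.

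In both cases $\chi<1$ and $\alpha\chi<1$, so $\chi\sqrt\alpha<1$.

### C.2 A fixed point in the limit space

For a unit vector $w\in\mathcal W$, define
$$G=w\circ\xi,\qquad F=\xi f(\xi G),\qquad\Psi(w)=F\circ\xi.$$
The variable $G\in\mathcal G$ is a standard Gaussian independent of $\omega$. Thus $|\Psi(w)|^2=\alpha\,\mathbb Ef(g)^2=1$.

For jointly Gaussian standard variables $g,g'$ with correlation $\rho$, the Hermite expansion of $f$ and the bound $1-\rho^j\le j(1-\rho)$ give
$$\mathbb E(f(g)-f(g'))^2\le\mathbb E[f'(g)^2]\;\mathbb E(g-g')^2.$$
Hence $|\Psi(w)-\Psi(w')|^2\le\theta\alpha\chi\,|w-w'|^2$. So $\Psi$ is a contraction of the unit sphere. From now on, $w$ is its fixed point.

The projection of $F$ on $\mathcal G$ is $\mathbb E[gf(g)]\,G=-\chi G$. We can therefore write
$$F=e-\chi G,\qquad e=a\xi+\sigma\zeta,$$
where $\zeta\in\mathcal E$ is a unit vector orthogonal to $\xi$. Iterating $w=F\circ\xi=e\circ\xi-\chi\,w\circ\xi\circ\xi$ gives
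$$w=\sum_{j\ge0}(-\chi)^j\,e\circ\xi^{\circ(2j+1)}.\tag{17}$$
The series converges because $\chi\sqrt\alpha<1$.

Eq. 15 gives $w*\xi=G+F$ and $F*\xi=F\circ\xi-\alpha\chi w=(1-\alpha\chi)w$. Put $b=F/(1-\alpha\chi)$. By Eq. 2, $F+\lambda b=F/\theta$, and so
$$b*\xi=w,\qquad \xi\,(w*\xi+\lambda b)=\max(\kappa,\xi G).\tag{18}$$

### C.3 The SVM converges to the fixed point

Choose $\mathbf B'\approx b$. Since $\xi b\ge0$, rule 2 of Property 6 lets us assume $\mathbf X\odot\mathbf B'\ge0$. By rule 3, $\mathbf W'=\operatorname{off}(\mathbf B'\mathbf X^\top)/\sqrt N\approx w$.

**Non-linear kernels.** Let $\mathbf X_{-i}$ be $\mathbf X$ without its row $\mathbf X_i$. All normalized overlaps between distinct patterns are $O(N^{-1/2}\log N)$, and $|\tilde k(x)|\le\lambda|x|^3$. The kernel matrix of neuron $i$ is therefore
$$\mathbf K_i=\mathbf X_{-i}^\top\mathbf X_{-i}/N+\lambda\mathbf I+o(1)$$
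in operator norm, uniformly in $i$.

By SVM duality, row $i$ of $\mathbf B$ minimizes $\frac12\mathbf b\mathbf K_i\mathbf b^\top-\kappa\,\mathbf b\cdot\mathbf X_i$ subject to $\mathbf X_i\odot\mathbf b\ge0$. It is the fixed point of the projected gradient map
$$T_i(\mathbf b)=\mathbf X_i\odot\big(\mathbf X_i\odot(\mathbf b-\tau\mathbf b\mathbf K_i)+\tau\kappa\big)_+.$$
For a small constant $\tau>0$, this map is a contraction with factor $1-\tau\lambda/2$. Let $T$ apply these maps row by row.

The rows $\mathbf B'_i\mathbf K_i$ form the matrix $\mathbf W'\mathbf X/\sqrt N+\lambda\mathbf B'$, up to $o(N)$ in Frobenius norm. By Eq. 18 and rules 2 and 3,
$$T(\mathbf B')\approx\xi\big(\xi b-\tau(\xi G-\kappa)_+\big)_+=b.$$
The equality holds because $b=0$ when $\xi G>\kappa$. Hence $\|T(\mathbf B')-\mathbf B'\|\to0$, and contraction gives $\|\mathbf B-\mathbf B'\|\to0$. We conclude that $\mathbf B\approx b$ and $\mathbf W\approx w$.

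**The linear kernel.** We use the following consequence of the theorem of Shcherbina and Tirozzi [22]. Take $M$ independent uniform vectors in $\{\pm1\}^n$, with $M/n\to\alpha$, and let $\kappa'>0$ satisfy $\alpha I(\kappa')<1$. With probability tending to one, some unit vector has inner product at least $\kappa'$ with all of them.

Fix $\kappa'\in(0,\kappa)$, and apply this to the vectors $(X_{i\mu}X_{j\mu})_{j\ne i}$. By Markov's inequality, all but $o(N)$ neurons have margin at least $\kappa'$. For each of these,
$$\sum_jW_{ij}W'_{ij}=\sum_\mu B'_{i\mu}H_i(\boldsymbol\xi^\mu)\ge\kappa'\sum_\mu X_{i\mu}B'_{i\mu}.$$
Sum over $i$ and divide by $N^2$. By Cauchy–Schwarz, the other neurons contribute $o(1)$ to either side. The right side tends to $\kappa'\alpha a/(1-\alpha\chi)$, which is $\kappa'/\kappa$ by Eq. 16. Since $\|\mathbf W\|=1$ and $\|\mathbf W'\|\to1$, letting $\kappa'\uparrow\kappa$ gives $\|\mathbf W-\mathbf W'\|\to0$. Again, $\mathbf W\approx w$.

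### C.4 The field at a general state

**Property 7 (Limit of the field).** *Use any bounded version of the trained matrix. Let $\mathbf S\approx s$ have entries $\pm1$, and put $m=\langle\xi,s\rangle$. The fields at the columns of $\mathbf S$ satisfy $\mathbf H\approx w*s+\tilde k(m)\,b$.*

*Proof.* In this proof, $\mathbf W$ and $\mathbf B$ refer to the bounded version. In both cases $\mathbf W\approx w$ has zero diagonal and operator norm $O(\sqrt N)$. Rule 4 therefore handles the linear part.

For $\lambda>0$, put $\mathbf O=\mathbf X^\top\mathbf S/N$. The remaining part of $H_{i\mu}$ is
$$\sum_\nu B_{i\nu}\,\tilde k(O_{\nu\mu}-X_{i\nu}S_{i\mu}/N).$$
We have $|\tilde k'(x)|\le C|x|$ on $[-1,1]$. The rows of $\mathbf B$ have norm $O(\sqrt N)$, and the columns of $\mathbf O$ have norm $O(1)$. Dropping the shift $X_{i\nu}S_{i\mu}/N$ thus changes each entry by $O(N^{-1/2})$.

Since $\|\mathbf B\|_{\rm op}=O(\sqrt N)$, it remains to show that
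$$\|\tilde k(\mathbf O)-\tilde k(m)\mathbf I\|_F=o(\sqrt N),\tag{19}$$
with $\tilde k$ applied entrywise. Extend $\tilde k$ by constants outside $[-1,1]$, so that it is Lipschitz. Replacing $\mathbf S$ by a finite $[p]$, and $m$ by $\langle\xi,p\rangle$, changes the left side by at most $C\sqrt N(|s-p|+o(1))$.

After this replacement, the diagonal entries of $\mathbf O$ converge to $\langle\xi,p\rangle$ in $L^2$, by Property 4. The other entries are $O(N^{-1/2})$ in $L^6$, by Property 5. They contribute $O(1/N)$ to the expected squared norm. Letting $p\to s$ proves Eq. 19. ∎

### C.5 Proof of Property 1

By rule 1, the diagonal entries of $\mathbf B'\mathbf X^\top/N$ converge in mean square to $d=\alpha a/(1-\alpha\chi)$. Hence $\mathbf B'\mathbf X^\top\mathbf X/N\approx G+F+d\xi$. With $r=(1-\chi)(1-\alpha\chi)>0$, we obtain
$$\mathbf B'\Big(r\mathbf I+\frac\chi N\mathbf X^\top\mathbf X\Big)\approx F+\chi G+\chi d\,\xi=\frac{a}{1-\alpha\chi}\xi+\sigma\zeta.$$
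The matrix in parentheses has an inverse of norm at most $1/r$. This proves Eq. 5, with $\mathbf Z\approx\zeta$.

The right side lies in $\mathcal E$. By rule 5, $\mathbf B'$ is within $o(N)$ of a matrix of operator norm $O(\sqrt N)$. The same is then true of $\mathbf W'$ and, by Section C.3, of the trained matrix. Capping singular values gives the Frobenius-nearest point of an operator-norm ball. Zeroing the diagonal at most doubles the operator norm, and does not increase the distance to $\mathbf W$. This proves part 1.

Part 2 follows from Property 7 with $\mathbf S=\mathbf X$, Eq. 18 and rule 1. For part 3, we have $|w|=1$, and Eqs. 13 and 17 give
$$\langle w,w^\top\rangle=a^2\sum_{j\ge0}\chi^{2j}\alpha^{j+1}=\eta.\qquad∎$$

## D The recall dynamics

### D.1 The action of the weights

Let $\mathcal K\subset\mathcal H$ be the closed span of the chains whose blocks in even positions all equal $\xi$. It contains $\mathcal E$. Define three operators on $\mathcal K$:
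$$\mathcal Cy=\xi\circ\xi\circ y,\qquad\mathcal Zy=\zeta\circ\xi\circ y,\qquad\mathcal D(e'\circ\xi\circ y)=\langle\xi,e'\rangle\,y,\qquad\mathcal D|_{\mathcal E}=0.$$
The operators $\mathcal C$ and $\mathcal Z$ have orthogonal ranges inside $\mathcal G$, and both multiply inner products by $\alpha$. Moreover,
$$\mathcal C^*=\alpha\mathcal D,\qquad\mathcal D\mathcal C=1,\qquad\mathcal D\mathcal Z=0.$$
Both $\chi\mathcal C$ and $\alpha\chi\mathcal D$ have norm $\chi\sqrt\alpha<1$.

Let $q\in\mathcal K$ be a chain. By Eq. 17,
$$w\circ q=(a\mathcal C+\sigma\mathcal Z)(1+\chi\mathcal C)^{-1}q.$$
We now apply Eq. 15 to $w=F\circ\xi$. If $q$ is a block, then $w*q=w\circ q+\langle\xi,q\rangle F$. If $q=e'\circ\xi\circ y$, then
$$w*q=w\circ q+\langle\xi,e'\rangle\,F*(\xi\circ y).$$
Using $F=e-\chi\,w\circ\xi$ and applying Eq. 15 once more gives
$$F*(\xi\circ y)=w\circ y+\alpha a\,y-\alpha\chi\,w*y.$$
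The operator $w*$ is bounded, by Property 1 and rule 4. Combining the two cases and extending by continuity, we find for every $q\in\mathcal K$
$$w*(q+\alpha\chi\mathcal Dq)=\langle\xi,q\rangle F+\alpha a\,\mathcal Dq+(a\mathcal C+\sigma\mathcal Z)(1+\chi\mathcal C)^{-1}(q+\mathcal Dq).\tag{20}$$

### D.2 Proof of Property 2

**Construction of the process.** Start from $s_{-1}=\xi$ and $s_0=m_0\xi+\sqrt{1-m_0^2}\,\xi\varepsilon$, which both lie in $\mathcal E$. Given $s_t\in\mathcal K$, define
$$q_t=(1+\alpha\chi\mathcal D)^{-1}s_t,\qquad v_t=\mathcal Dq_t,\qquad J_t=q_t+v_t,$$
$$y_t=(1+\chi\mathcal C)^{-1}J_t,\qquad x_t=\mathcal Cy_t,\qquad z_t=\mathcal Zy_t.$$
For $t\ge0$, put $m_t=\langle\xi,s_t\rangle$, $h_t=w*s_t+\tilde k(m_t)b$ and $s_{t+1}=\operatorname{sgn}h_t$.

We have $q_t=s_t-\alpha\chi v_t$ and $y_t=J_t-\chi x_t$, which gives Eq. 7. The variables $x_t,z_t$ lie in $\mathcal G$. They form two independent Gaussian processes, independent of $\omega$, and satisfy Eq. 8. Also, $v_{-1}=v_0=0$ and $ax_{-1}+\sigma z_{-1}=w\circ\xi=G$. Eq. 20 gives
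$$h_t=\Big(\langle\xi,q_t\rangle+\frac{\tilde k(m_t)}{1-\alpha\chi}\Big)F+\alpha a\,v_t+ax_t+\sigma z_t.\tag{21}$$

Let $\mathcal Y_t=\operatorname{span}\{y_u:u<t\}$. We show by induction that $s_t$ is a function of $\omega$ and $(x_u,z_u)_{u<t}$, and that $\mathcal Y_t$ is invariant under $\mathcal D$.

Assume both at time $t$. The projection of $s_t$ on $\mathcal G$ then lies in the span of those Gaussians. So $s_t\in\mathcal K$, as the construction requires, and $\mathcal Ds_t\in\mathcal Y_t$. It follows that
$$v_t=(1+\alpha\chi\mathcal D)^{-1}\mathcal Ds_t\in\mathcal Y_t,\qquad\mathcal Dy_t=\mathcal DJ_t-\chi y_t\in\mathcal Y_{t+1}.$$
Eqs. 7 and 21 show that $s_{t+1}$ is a function of $\omega$ and $(x_u,z_u)_{u\le t}$. This completes the induction.

The identity $\langle q_t,x_u\rangle=\alpha\langle\mathcal Dq_t,y_u\rangle$ now gives Eq. 6. Finally, multiply every variable by $\xi$. This preserves inner products, and leaves the Gaussian processes with the same law and independent of $\omega$. Eq. 21 becomes Eq. 9.

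**The fields have no atoms.** The vectors $J_{-1}=\xi$ and $J_0=s_0$ are linearly independent, since $|m_0|<1$. Suppose that $J_{-1},\dots,J_t$ are linearly independent, with $t\ge0$. Then so are $y_{-1},\dots,y_t$.

By Eq. 8, $z_t$ is a non-degenerate Gaussian conditionally on $\mathcal F_t$, the sigma-algebra generated by $\omega$, $(x_u)_{u\le t}$ and $(z_u)_{u<t}$. The variable $h_t-\sigma z_t$ is $\mathcal F_t$-measurable, and $\sigma>0$. Thus $h_t$ has no atoms, and $s_{t+1}$ is not $\mathcal F_t$-measurable. But $J_{-1},\dots,J_t$ and $v_{t+1}$ are $\mathcal F_t$-measurable. Hence $J_{t+1}=s_{t+1}+(1-\alpha\chi)v_{t+1}$ lies outside the span of its predecessors, and the induction continues.

**Uniqueness.** Suppose the process is determined before time $t$. The difference $v\in\mathcal Y_t$ of two solutions of Eq. 6 has $v+\alpha\chi\mathcal Dv$ orthogonal to $\mathcal Y_t$. This vector also lies in $\mathcal Y_t$, so it vanishes, and therefore $v=0$.

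Next put $\Gamma_u=\mathbb E[x_tx_u]$. Since $J_u$ depends only on Gaussians of index below $u$, Gaussian regression expresses $\mathbb E[x_tJ_u]$ in terms of the $\Gamma_{u'}$ with $u'<u$. Substituting $y=J-\chi x$ into Eq. 8 then determines $(1-\alpha\chi^2)\Gamma_u$ from known quantities, successively for $u=-1,\dots,t$. Since $\alpha\chi^2<1$, the law is unique.

**Convergence.** We have $\mathbf S^{(0)}=[s_0]$. If $\mathbf S^{(t)}\approx s_t$, then Property 7 gives $\mathbf H^{(t)}\approx h_t$. Since $h_t$ has no atom at zero, rule 2 gives $\mathbf S^{(t+1)}\approx s_{t+1}$. Both convergence statements now follow from rule 1. ∎

## E Dependence on the load

**Proof of Property 3.** Eq. 10 shows that $m_1<1$. By Eq. 2, the coefficient of $(\kappa-g)_+$ in its numerator is
$$\theta m_0+(1-\theta)\tilde k(m_0)/\lambda,$$
which is bounded below by a positive constant independent of $\alpha$. As $\alpha\to0$, the bound $I(\kappa)\ge1/\alpha$ forces $\kappa\to\infty$. Hence $m_1\to1$.

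Now let $\alpha\ge8$. Since $\chi<1/\alpha$ and $\Phi(\kappa)\ge1/2$, we have $\chi\sqrt\alpha\le1/2$ and $\theta\le2/\alpha$. Eq. 2 then gives $\kappa^2+1\ge I(\kappa)\ge\alpha/4$, so $\kappa^2\ge\alpha/8$.

From $|s_t|=1$ we obtain $|q_t|\le2$, $|v_t|\le2/\sqrt\alpha$ and $|y_t|\le6$. We also have $a\le|e|\le|F|=\alpha^{-1/2}$. Eq. 20 therefore gives $|w*s_t|\le1+2+6=9$ for every $t$.

The field can be written as
$$\xi h_t=\xi\,(w*s_t)+\frac{(1-\theta)\,\tilde k(m_t)}{\lambda}(\kappa-g)_+,\qquad g=\xi G.$$
If $m_t\ge m_0$ and $g\le\kappa/2$, the second term is at least $\tilde k(m_0)\kappa/(4\lambda)$. By Chebyshev's inequality, $m_t\ge m_0$ thus implies
$$\frac{1-m_{t+1}}2=\mathbb P(\xi h_t<0)\le\frac4{\kappa^2}+\Big(\frac{36\lambda}{\tilde k(m_0)\kappa}\Big)^2\le\frac{C}{2\alpha}.$$
Once $\alpha$ is large enough that $1-C/\alpha\ge m_0$, the claim follows by induction on $t$. Enlarging $C$ covers all smaller loads. ∎
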